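# Sharp Community Recovery in the Degree-Heterogeneous Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Degree-Heterogeneous Stochastic Block Model (`DHSBM`), each of $N$ vertices has two unknown probabilities $p_u\ge q_u$, with which it sends arcs inside and outside its community. Cohen-Addad, Mallmann-Trenn and Saulpic recover two communities in linear time when both have size at least $N/f$, with $f=O(\log\log N)$, and $\gamma=\min_u(p_u-q_u)/\sqrt{p_u}$ is at least a large constant times $f^{5/2}\sqrt{\log N/N}$.

We determine the optimal condition on $\gamma$, with its constant, for all community sizes $n_1,n_2\ge1$. The threshold is
$$\gamma^*=\frac{\sqrt{2\log n_1}+\sqrt{2\log n_2}}{\sqrt{N+4n_1n_2/N}}.$$
Above it, a linear-time algorithm that knows no parameter succeeds with probability $1-o(1)$. Below it, there are instances on which every algorithm fails. When both communities have at least $N/\log^{1/4}N$ vertices, we also find the threshold as a function of the whole sequence $((p_u-q_u)/\sqrt{p_u})_u$, and the same algorithm attains it.

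**Keywords:** Community Detection; Degree-Heterogeneous Stochastic Block Model; Exact Recovery; Sharp Threshold.

## 1. Introduction

The Stochastic Block Model (`SBM`) is the usual benchmark for graph clustering, and its exact recovery threshold is known precisely. Its vertices, however, all have similar degrees, unlike the accounts of a social network. Cohen-Addad et al. (2022) proposed the `DHSBM` as a directed alternative. Every vertex $u$ has its own probabilities $p_u$ and $q_u$, so logarithmic and linear degrees can occur in the same graph. The signal of $u$ is measured by
$$\gamma_u=\frac{p_u-q_u}{\sqrt{p_u}},\qquad\text{and we let }\ \gamma=\min_u\gamma_u .$$

Their main theorem concerns two communities of size at least $N/f$, where $f=O(\log\log N)$. If $\gamma\ge Cf^{5/2}\sqrt{\log N/N}$ for a large constant $C$, their linear-time algorithm recovers the communities on almost all graphs, with probability $2/3$ over its random choices. For equal sizes, they prove a lower bound of the same order.

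This leaves three questions. Where exactly is the threshold? Does imbalance really make recovery harder? Must every vertex have a strong signal?

### 1.1. Our Results

We answer all three with one algorithm, SharpRecovery. It receives only the graph and runs in time $O(N+|E|)$. The communities $C_1,C_2$ have sizes $1\le n_1\le n_2$. By *w.h.p.* we mean with probability $1-o(1)$ as $N\to\infty$, over both the graph and the algorithm.

**Theorem 1** *Fix $\varepsilon>0$, and consider the `DHSBM` with two communities of arbitrary sizes. If*
$$\gamma\ \ge\ (1+\varepsilon)\gamma^*,\qquad \gamma^*=\frac{\sqrt{2\log n_1}+\sqrt{2\log n_2}}{\sqrt{N+4n_1n_2/N}},$$
*then SharpRecovery recovers the communities exactly, w.h.p. and in linear time.*

In units of $\sqrt{\log N/N}$, the threshold tends to $2$ for equal sizes, and to $\sqrt2(1+\sqrt\beta)$ for $n_1=N^\beta$ with $\beta<1$. It never exceeds $2\sqrt2$. So both the factor $f^{5/2}$ and the restriction on $f$ disappear, and the smaller community may even be a single vertex.

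Our second result uses all the $\gamma_u$ in place of their minimum. Let
$$\nu^2=\sum_u\gamma_u^2,\qquad \mu_u=\gamma_u\sqrt{n_1n_2/N},$$
and let $\mu_{k,1}\le\dots\le\mu_{k,n_k}$ be the values $\mu_u$ in community $C_k$. Define
$$\Gamma=\min_{i\le n_1,\ j\le n_2}\Big(\sqrt{\nu^2+(\mu_{1,i}+\mu_{2,j})^2}-\sqrt{2\log i}-\sqrt{2\log j}\Big).$$

**Theorem 2** *Fix $\varepsilon>0$. If $n_1\ge N/\log^{1/4}N$ and $\Gamma\ge\varepsilon\sqrt{\log N}$, then SharpRecovery recovers the communities exactly, w.h.p. and in linear time.*

For example, $\sum_u\gamma_u^2\ge(8+\varepsilon)\log N$ suffices, even if all but $O(\log N)$ vertices have $p_u=q_u$. Both theorems are sharp.

**Theorem 3** *Fix $\varepsilon\in(0,1)$. Take any community sizes and any positive numbers $\gamma_u$ with $\max_u\gamma_u=o(1)$ and $\Gamma\le-\varepsilon\sqrt{\log N}$. There is a `DHSBM` with these values $\gamma_u$ such that, once its vertices are renamed uniformly at random, every algorithm recovers the communities with probability $o(1)$. In particular, this holds when $\gamma_u=(1-\varepsilon)\gamma^*$ for all $u$.*

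Thus our thresholds are optimal among conditions stated in terms of the $\gamma_u$. A particular instance below them, for example one with large ratios $p_u/q_u$, may still be solvable. The results are asymptotic, and we do not optimize the $o(1)$ terms.

### 1.2. Technical Contributions

**Challenges** The earlier algorithm classifies a vertex by its outgoing arcs. The optimal threshold also requires the incoming arcs, each weighted by the unknown reliability of its source. A vertex of logarithmic degree may be estimated badly with probability $N^{-c}$, so the parameters cannot be learned accurately for all vertices. Moreover, the best way to combine the two kinds of arcs depends on how many weak vertices each community has. Finally, a tiny community can hide from in-degree statistics, since its internal arcs can make up for the arcs it lacks from outside.

**Contribution** Our first phase is a power iteration on disjoint sets of arcs. A second-moment analysis in a weighted norm shows that it can find communities of even slightly sublogarithmic size, provided their signal is strong. Its last step certifies whether it has succeeded.

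For comparable community sizes, each vertex then gets an out-score and an in-score. The out-score is self-normalized, and we prove that it has Gaussian tails with the optimal constant at every density. We group the vertices by out-score, and the size of each group determines where to threshold its in-scores.

For very different sizes, we prove a dichotomy. Either the internal arcs of the small community are too few to hide it, or they are numerous enough for the first phase to find it. In the second case we discard the vertices that send those arcs.

### 1.3. Related Work

Abbe et al. (2016) and Mossel et al. (2015) found the exact recovery threshold of the balanced undirected `SBM`; see Abbe (2018) for a survey. Like Abbe and Sandon (2015), who handle unknown parameters, we compute a rough partition and refine it with unused edges. The expression $\sqrt{2\log n_1}+\sqrt{2\log n_2}$ is familiar from support recovery (Butucea et al., 2018) and from recovering a hidden community (Hajek et al., 2017). Our lower bound uses the standard idea of exchanging two atypical vertices.

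Our first phase follows an Euler tour through blocks of vertices, a device due to Cohen-Addad et al. (2022). Power iteration with fresh samples appears in Mitliagkas et al. (2013), and normalization by regularized degrees in Chaudhuri et al. (2012). Weighting votes by estimated reliabilities is standard in crowdsourcing (Zhang et al., 2014; Gao et al., 2016). Choosing thresholds from group sizes is in the spirit of Robbins (1951).

**Degree Heterogeneous Models** The closest later work is Cohen-Addad et al. (2026). It makes the 2022 algorithm differentially private and amplifies its success probability, under a recovery condition that is optimal up to constants.

For undirected graphs, Gao et al. (2018) obtain minimax error exponents in the degree-corrected model. Dreveton et al. (2025) obtain optimal error rates in the popularity-adjusted model. Arts (2026) gives an explicit sufficient constant for exact recovery in the Poisson degree-corrected model. In the degree-corrected model, the members of a community share one ratio between inner and outer probabilities, whereas here it varies freely.

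For directed and bipartite graphs, Aalipur and Qin (2026) study exact recovery by neighborhood smoothing, and Qing (2026) analyzes a spectral method under conditions involving the spread of the degrees. We know of no earlier sharp threshold for the `DHSBM`, at any running time.

### 1.4. Model and Notation

**Definition 4 (`DHSBM`)** *A set $V$ of $N$ vertices is partitioned into $C_1$ and $C_2$, and each vertex $u$ has parameters $0\le q_u\le p_u\le1$. Independently for all $u\ne v$, the arc $(u,v)$ is present with probability $p_u$ if $u$ and $v$ share a community, and $q_u$ otherwise.*

Let $A_{uv}$ be the indicator of the arc $(u,v)$, and $z$ the indicator vector of $C_1$. Put $\rho=n_1/N$. We write $a_u$ and $b_u$ for the probabilities of an arc from $u$ to a vertex of $C_1$ and of $C_2$, and set $r_u=\rho a_u+(1-\rho)b_u$. Logarithms are natural, $0/0=0$, and arithmetic operations have unit cost.

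We set $L=\log N$ and $\eta=1/\log\log L$. The notation $\tilde O$ hides powers of $1/\eta$. The symbol $\delta$ stands for $L^{-c}$, where the absolute constant $c>0$ may decrease from one occurrence to the next. For instance, by Markov's inequality, a nonnegative variable with mean at most $\delta$ is w.h.p. at most $\delta$. We assume that $\varepsilon\le1$ and that $N$ is large.

## 2. Description of the Algorithm

Let $T=2\lceil4L/\log L\rceil$, let $\ell$ be the least odd integer with $\binom\ell2\ge T$, and let $n=\lfloor\eta N/\ell\rfloor$. The algorithm sets aside three random sets $R,W,S$ of size $\ell n$ and classifies the set $U$ of remaining vertices. A second run classifies the vertices that were set aside.

Let $d(u,X)$ be the fraction of $X\setminus\{u\}$ that receives an arc from $u$. Let $\Pi$ subtract from a vector the mean of its coordinates. Phase1 looks for the smaller community inside $V'=S\cup U$.

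**Algorithm 1** Phase1

1. For $u\notin R$, set $w_u=\max(d(u,R),L/N)^{-1/2}$.
2. Split $W$ at random into $\ell$ blocks of size $n$. Let $X_0,\dots,X_{T-1}$ be the first blocks visited by an Euler tour of the complete graph on the blocks. Let $X_T=V'$.
3. Let $x_0=\Pi g$, where $g\in\{\pm1\}^{X_0}$ is uniform.
4. For $t=1,\dots,T$, compute
$$x_t=\Big(\sum_{v\in X_{t-1}}w_uA_{uv}x_{t-1}(v)\Big)_{u\in X_t}\ (t\text{ odd}),\qquad x_t=\Pi\Big(\sum_{u\in X_{t-1}}w_uA_{uv}x_{t-1}(u)\Big)_{v\in X_t}\ (t\text{ even}).$$
5. If $\|x_T\|^2\le L^{1/8}N\|x_{T-1}\|^2$, return $Z=\emptyset$.
6. Draw $v^*$ with probability proportional to $x_T(v^*)^2$. Return as $Z$ the smaller of $\{v:x_T(v)/x_T(v^*)\ge1/2\}$ and its complement in $V'$.

The second phase uses the functions
$$\varphi(x,y)=\frac{x-y}{\sqrt{\max(x,y)}},\qquad c(x,y)=\frac{x-y}{\max(x,y)}.$$
If $X\setminus\{u\}$ has $k$ vertices in $Z$ and $k'$ outside $Z$, the *out-score* of $u$ toward $X$ is
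$$\mathrm{Out}(u,X)=\sqrt{\tfrac{kk'}{k+k'}}\ \varphi\big(d(u,X\cap Z),\,d(u,X\setminus Z)\big).$$

**Algorithm 2** Phase2-Balanced

1. For $u\in U$, set $\hat c_u=c(d(u,S\cap Z),d(u,S\setminus Z))$. For $v\in U$, set $\mathrm{In}(v)=\sum_{u\in U}\hat c_uA_{uv}$.
2. Let $\hat m_1$ and $\hat m_2$ be the medians of $\mathrm{In}$ on $U\cap Z$ and on $U\setminus Z$. Set
$$\hat\nu=\sqrt{\hat m_1-\hat m_2},\qquad\Delta_1(v)=\frac{\hat m_1-\mathrm{In}(v)}{\hat\nu},\qquad\Delta_2(v)=\frac{\mathrm{In}(v)-\hat m_2}{\hat\nu}.$$
3. Cut the real line at the integers of absolute value at most $\lceil2\sqrt L\rceil$. Group the vertices $v\in U$ into *cells* according to the piece containing $\mathrm{Out}(v,U)$.
4. For each nonempty cell, of size $M$:
   - Choose $k\in\{1,2\}$ with $\Delta_k\le\hat\nu/2$ on at least half of the cell, and set $\tau=\sqrt{2\log M}+\eta\sqrt L$.
   - If $\tau\ge\hat\nu$, give label $k$ to the whole cell.
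   - Otherwise, give label $k$ to the vertices with $\Delta_k(v)<\tau$, and the other label to the rest.

**Algorithm 3** Phase2-Unbalanced

1. *Discard* $u\in U$ if $\mathrm{Out}(u,S)>L^{1/4}$. Set $\hat w_u=0$ if $u$ is discarded, and $\hat w_u=w_u$ otherwise.
2. For every $v\in U$, set $\mathrm{In}(v)=\sum_{u\in U}\hat w_uA_{uv}$. Let $\hat m$ be the median of these values.
3. Give $v$ label 1 if $\mathrm{In}(v)<\hat m-(\sqrt2+\eta)\sqrt{NL}$, and label 2 otherwise.

**Algorithm 4** SharpRecovery

1. If $|E|<N\sqrt L$, or if some quantity below is undefined, return any partition.
2. Draw six disjoint random sets of size $\ell n$, forming two triples $(R,W,S)$.
3. For each triple, run Phase1. Then run Phase2-Balanced if $|Z|\ge NL^{-1/4}/2$, and Phase2-Unbalanced otherwise.
4. Pick $v_0$ outside the six sets. Return the set of vertices that share the label of $v_0$ in some run, and its complement.

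## 3. Analysis of SharpRecovery

We analyze one run. Section 3.1 gives the basic estimates, and Sections 3.2 and 3.3 treat the two phases. The lemmas are proved in Appendix B.

### 3.1. Notations and Overview of the Proof

The first lemma controls out-scores. It needs no lower bound on the expected number of arcs.

**Lemma 5** *Let $\hat x$ and $\hat y$ be averages of $k$ and $k'$ Bernoulli variables, all independent, with $\mathbb E\hat x=a$ and $\mathbb E\hat y=b$. Let $h=\sqrt{kk'/(k+k')}$. For $t\ge0$ and either sign,*
$$\mathbb P\big[\pm h\,(\varphi(\hat x,\hat y)-\varphi(a,b))\ge t\big]\le(1+t^2/2)\,e^{-t^2/2}.$$

The weights $w_u$ bring all vertices to a common scale.

**Lemma 6** *For some $K=O(1/\eta)$, w.h.p. every $u\notin R$ satisfies $1/K\le w_u^2(r_u+L/N)\le K/2$.*

The signal-to-noise ratio available to Phase1 is
$$\Lambda=\sum_u\Lambda_u,\qquad\Lambda_u=\frac{\rho\,(p_u-q_u)^2}{r_u+L/N}.$$
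We distinguish two overlapping regimes:

- **(B)** $\rho\ge L^{-1/4}/3$ and $\Gamma\ge\varepsilon\sqrt L$.
- **(U)** $\rho\le L^{-1/4}$ and $\gamma\ge(1+\varepsilon)\gamma^*$.

**Lemma 7** *We always have $\Lambda_u\le1$ and $\Lambda\le3n_1$. In regime (B), $\nu^2\ge2L$ and $\Lambda\ge L^{3/4}/6$.*

### 3.2. Analysis of Algorithm Phase1

The test in step 5 prevents wrong answers, whatever the parameters.

**Lemma 8** *W.h.p., either $Z=\emptyset$ because the algorithm stops at step 5, or $Z\neq\emptyset$ and $|Z\,\triangle\,(C_1\cap V')|\le\delta|C_1\cap V'|$. When $\rho>1/3$, the names of the communities may have to be exchanged.*

When the signal is strong, the algorithm does give an answer.

**Lemma 9** *If $\Lambda\ge L^{2/3}$ and $n_1\Lambda\ge L^2/(3\log L)$, then $Z\ne\emptyset$ w.h.p. In particular, this holds in regime (B).*

**Corollary 10** *W.h.p., if $Z\ne\emptyset$, the following holds for $X\in\{S,U\}$. At most a $\delta$ fraction of $X\cap Z$ lies in $C_2$, and at most a $\delta$ fraction of $X\setminus Z$ lies in $C_1$. If also $n_1\ge\sqrt L$, these two sets have sizes $(1+o(1))|X|n_1/N$ and $(1+o(1))|X|n_2/N$.*

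**Proof** Given $V'$ and $Z$, the set $X$ is a uniform subset of $V'$ of its size. Given also $|X\cap Z|$, the sets $X\cap Z$ and $X\setminus Z$ are uniform subsets of $Z$ and $V'\setminus Z$. Lemma 8 and Markov's inequality give the first claim. For the sizes, apply Chebyshev's inequality to $|C_1\cap V'|$, and then to $|X\cap Z|$ and $|X\setminus Z|$. ■

Phase1 computes $Z$ from arcs leaving $W$, so the arcs leaving $U$ are independent of it. Condition on the random sets and on a set $Z$ as in Corollary 10. Let $u\in U$, and suppose that $X\setminus\{u\}$ meets both $Z$ and its complement. The means $\bar a$ of $d(u,X\cap Z)$ and $\bar b$ of $d(u,X\setminus Z)$ lie in $[q_u,p_u]$ and satisfy
$$|\bar a-a_u|+|\bar b-b_u|\le\delta(p_u-q_u),\qquad\text{hence}\qquad(2z_u-1)\,\varphi(\bar a,\bar b)\ge(1-\delta)\gamma_u.\tag{1}$$

### 3.3. Analysis of Algorithm Phase2

We start with Phase2-Balanced. Its analysis is symmetric in the two communities, so an exchange of names in Lemma 8 is harmless. Put
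$$\sigma^2=\sum_{u\in U}\gamma_u^2,\qquad m_1=\sum_{u\in U}\hat c_ua_u,\qquad m_2=\sum_{u\in U}\hat c_ub_u.$$
Let $\mathrm{dev}(v)$ be $(m_1-1-\mathrm{In}(v))/\sigma$ for $v\in C_1$, and $(\mathrm{In}(v)-m_2-1)/\sigma$ for $v\in C_2$. Let $\mathcal F$ consist of the random sets, the set $Z$, and the arcs from $U$ to $S$.

**Lemma 11** *In regime (B), w.h.p. $\mathcal F$ is such that $\sigma=(1-o(1))\nu$ and*
$$\mathbb P[\mathrm{dev}(v)\ge x\mid\mathcal F]\le e^{-(1-\delta)x^2/2}\qquad\text{for all }v\in U\text{ and }0\le x\le\sigma.$$
*Moreover, w.h.p. $|\hat m_k-m_k|\le L^{1/4}\sigma$ for $k=1,2$, and $|\hat\nu/\sigma-1|\le\delta$.*

So the two communities are about $\nu$ apart on the normalized in-score axis, and $M$ vertices of one community spread by at most about $\sqrt{2\log M}$ toward the other. The condition on $\Gamma$ ensures that the two spreads never meet within a cell.

**Lemma 12** *In regime (B), w.h.p. every cell with $M_1\ge1$ vertices of $C_1$ and $M_2\ge1$ vertices of $C_2$ satisfies*
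$$\sqrt{2\log M_1}+\sqrt{2\log M_2}\le\nu-\varepsilon\sqrt L/2 .$$

**Lemma 13** *In regime (B), Phase2-Balanced labels all of $U$ correctly w.h.p.*

The other regime rests on the dichotomy described in Section 1.2.

**Lemma 14** *In regime (U), Phase2-Unbalanced labels all of $U$ correctly w.h.p.*

**Proof of Theorems 1 and 2** After grouping the arcs by pair of blocks, Phase1 takes time $O(|E|+N+Tn)=O(|E|+N\sqrt L)$. It only runs when $|E|\ge N\sqrt L$. Everything else takes time $O(N+|E|)$, using linear-time selection for the medians.

Under the assumptions of Theorem 1, the expected number of arcs is at least $n_2(n_2-1)\gamma^2=\Omega(NL)$. Under those of Theorem 2, it is at least $(n_1-1)\nu^2=\Omega(NL^{3/4})$. In both cases $|E|\ge N\sqrt L$ w.h.p.

The assumptions of Theorem 2 imply (B). Lemmas 8 and 9 show that w.h.p. Phase2-Balanced is selected, and Lemma 13 applies.

The assumption of Theorem 1 gives $\Gamma\ge\varepsilon\sqrt{2\log n_2}\ge\varepsilon\sqrt L$. If $\rho\ge L^{-1/4}$, Theorem 2 applies. If $\rho<L^{-1/4}/3$, Lemma 8 shows that w.h.p. Phase2-Unbalanced is selected, and Lemma 14 applies. In between, both (B) and (U) hold, so either choice is correct w.h.p.

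Finally, the sets $U$ of the two runs cover $V$ and both contain $v_0$. ■

## Appendix A. Auxiliary Claims

A Bernoulli variable $A$ with mean $P$ satisfies, for every real $\lambda$,
$$\log\mathbb Ee^{\lambda(A-P)}\le P(e^\lambda-1-\lambda)\le Pe^{\lambda_+}\lambda^2/2,\qquad\lambda_+=\max(\lambda,0).\tag{2}$$

Bernstein's inequality states that a sum of independent centered variables bounded by $\kappa$, with total variance $s^2$, is at least $x$ in absolute value with probability at most $2\exp(-x^2/(2s^2+2\kappa x/3))$. In particular, a sum $M$ of independent $[0,1]$-valued variables with mean $F$ satisfies
$$\mathbb P[|M-F|\ge x]\le2e^{-x/5}\qquad\text{for }x\ge F/2.\tag{3}$$
This also holds for sampling without replacement (Hoeffding, 1963, Theorem 4).

**Theorem 15 (Kolmogorov; see Stout, 1974, Theorem 5.2.2)** *Let $X$ be a sum of independent centered variables bounded by $\kappa$, with total variance $s^2$. If $x\to\infty$ and $x\kappa/s\to0$, then $\mathbb P[X\ge xs]\ge e^{-(1+o(1))x^2/2}$.*

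## Appendix B. Proofs of the Upper Bound

### B.1. Proofs of Section 3.1

**Proof of Lemma 5** Since $\varphi(y,x)=-\varphi(x,y)$, it suffices to bound the lower tail. The function $\varphi$ is continuous, with $0\le\partial_x\varphi\le1/\sqrt x$ and $-1/\sqrt y\le\partial_y\varphi\le0$. Let $H(x,a)=x\log(x/a)-x+a$.

For $y\ge b$ we have
$$\varphi(a,b)-\varphi(a,y)\le2(\sqrt y-\sqrt b)\le\sqrt{2H(y,b)}.\tag{4}$$
For the last step, write $y=bs^2$, square, and compare derivatives using $s\log s\ge s-1$.

For $x\le a$ and any $y$, we claim that
$$\varphi(a,y)-\varphi(x,y)\le\sqrt{2H(x,a)}.\tag{5}$$
Taylor's formula gives $H(x,a)\ge(a-x)^2/(2a)$. If $y\le x$ or $y\ge a$, the left side of (5) is at most $(a-x)/\sqrt a$, which suffices.

Otherwise $x<y<a$, and by homogeneity we take $a=1$. The left side of (5) is then $D=1-y+(y-x)/\sqrt y$. We have
$$H(x,1)=H(x,y)+1-y-x\log(1/y)\ge\frac{(y-x)^2}{2y}+1-y-\frac{x(1-y)}{\sqrt y},$$
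using $\log(1/y)\le(1-y)/\sqrt y$. The right side equals $D^2/2+(1-y)(1-\sqrt y)^2/2$, which proves (5).

Put $E_1=kH(\min(\hat x,a),a)$ and $E_2=k'H(\max(\hat y,b),b)$. Monotonicity, (4), (5) and Cauchy–Schwarz give
$$\varphi(a,b)-\varphi(\hat x,\hat y)\le\sqrt{2E_1/k}+\sqrt{2E_2/k'}\le\sqrt{2(E_1+E_2)}/h.$$
The Chernoff bound from the first inequality of (2) gives $\mathbb P[E_i\ge s]\le e^{-s}$. So $E_1+E_2$ is stochastically dominated by a sum of two independent standard exponentials, and $\mathbb P[E_1+E_2\ge s]\le(1+s)e^{-s}$. Take $s=t^2/2$. ■

**Proof of Lemma 6** Let $\rho_R=|R\cap C_1|/|R|$ and $r_u'=\rho_Ra_u+(1-\rho_R)b_u$. By (3), w.h.p. $|\rho_R-\rho|\le\rho/2+10L/|R|$. Since $\rho|a_u-b_u|\le r_u$, it follows that $|r_u'-r_u|\le r_u/2+10L/|R|$.

By (3) and a union bound, w.h.p. $|d(u,R)-r_u'|\le r_u'/2+10L/|R|$ for all $u\notin R$. As $L/|R|=O(L/(\eta N))$, the numbers $\max(d(u,R),L/N)$ and $r_u+L/N$ are within a factor $O(1/\eta)$ of each other. ■

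**Proof of Lemma 7** We have $r_u\ge\rho p_u$ on $C_1$ and $r_u\ge p_u/2$ on $C_2$. Hence $\Lambda_u\le1$ on $C_1$ and $\Lambda_u\le2\rho$ on $C_2$, which proves the first claim.

In regime (B), take $i=\lceil n_1/2\rceil$ and $j=\lceil n_2/2\rceil$, and let $\gamma',\gamma''$ be the corresponding median values of $\gamma_u$. Cauchy–Schwarz gives
$$(\mu_{1,i}+\mu_{2,j})^2\le n_1\gamma'^2+n_2\gamma''^2\le2\nu^2.$$
Thus $\Gamma\ge0$ implies $3\nu^2\ge(8-o(1))L$, and so $\nu^2\ge2L$.

The vertices with $\gamma_u^2\ge L/N$ therefore contribute at least $L$ to $\nu^2$. Since $p_u\ge\gamma_u^2$, they satisfy $r_u+L/N\le2p_u$. Hence $\Lambda\ge\rho L/2$. ■

### B.2. Proofs of Section 3.2

Condition on $R$, on the blocks, and on weights satisfying Lemma 6. The steps of Phase1 use disjoint sets of arcs, none of which has been revealed.

Let $\theta_u=w_u(a_u-b_u)$. Define $f_t=\theta|_{X_t}$ for odd $t$ and $f_t=\Pi(z|_{X_t})$ for even $t$. We have $\mathbb E[w_uA_{uv}]=w_ub_u+\theta_uz_v$, and the centering cancels the first term. Hence
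$$x_t=\langle f_{t-1},x_{t-1}\rangle f_t+\xi_t,\qquad\mathbb E[\xi_t\mid\text{past}]=0.\tag{6}$$

An arc $(u,v)$ has probability at most $r_u/\rho$ if $u,v\in C_1$, and at most $2r_u$ otherwise. So $\mathrm{Var}(w_uA_{uv})\le K(1+z_uz_v/\rho)$. Define
$$\|x\|_*^2=\sum_v(1+z_v/\rho)\,x(v)^2.$$
Before centering, the coordinates of $x_t$ are conditionally independent. The variance of coordinate $v$ is at most $K\|x_{t-1}\|_*^2$, and also at most $K(1+z_v/\rho)\|x_{t-1}\|^2$. Since $\Pi$ is an orthogonal projection,
$$\mathrm{Cov}(\xi_t\mid\text{past})\preceq K\|x_{t-1}\|_*^2\,\mathrm{Id},\qquad\mathbb E[\|\xi_t\|^2\mid\text{past}]\le K\Big(|X_t|+\frac{|X_t\cap C_1|}\rho\Big)\|x_{t-1}\|^2.\tag{7}$$
For $t=T$, the last bracket is at most $2N$. By Markov's inequality, w.h.p.
$$\|\xi_T\|^2\le L^{1/16}N\|x_{T-1}\|^2.\tag{8}$$

**Proof of Lemma 8** Suppose that (8) holds and that the algorithm reaches step 6. By (6), the unit vector $x=x_T/\|x_T\|$ is within $\zeta=L^{-1/32}$ of a multiple $y$ of $f_T$. In particular, $k=|C_1\cap V'|\ge1$.

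Let $\rho'=k/|V'|\le2/3$. The vector $y$ is constant on each community, with opposite signs. Its squared entries are $\|y\|^2(1-\rho')/k$ on $C_1$ and $\|y\|^2\rho'^2/((1-\rho')k)$ on $C_2$.

The pivot $v^*$ has two properties w.h.p.

- It satisfies $|x(v^*)-y(v^*)|\le|x(v^*)|/10$. Indeed, the coordinates violating this have total probability at most $100\zeta^2$.
- It satisfies $y(v^*)^2\ge\zeta/(2k)$. If $\rho'\ge\sqrt\zeta$, all coordinates do. Otherwise those in $C_1$ do, and $\mathbb P[v^*\in C_2]\le(\sqrt{\rho'}\|y\|+\zeta)^2=o(1)$.

If step 6 puts $v$ on the wrong side relative to $v^*$, then $|x(v)-y(v)|\ge0.4|x(v^*)|\ge|y(v^*)|/3$. There are at most $9\zeta^2/y(v^*)^2\le18\zeta k$ such vertices. Both sides are therefore nonempty, and if $\rho\le1/3$, the smaller one approximates $C_1\cap V'$. ■

**Proof of Lemma 9** Note that $\ell^2=O(T)=O(L/\log L)$. By Lemma 7, both $\Lambda n/N$ and $\rho n$ are at least $L^{1/7}$. By (3), w.h.p. $|C_1\cap V'|\ge n_1/2$, and every block $X$ satisfies
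$$\rho n/2\le|X\cap C_1|\le3\rho n/2,\qquad\sum_{u\in X}\Lambda_u\ge\Lambda n/(2N).$$
Assume this. Then $\|f_T\|^2\ge n_1/6$, and $\|f_t\|^2\ge\rho n/8$ for even $t<T$. Since $\theta_u^2\ge\Lambda_u/(K\rho)$, we also have $\|f_t\|^2\ge\Lambda n/(2Kn_1)$ for odd $t$. So for $1\le t<T$, the gain $g_t=\|f_{t-1}\|\|f_t\|$ satisfies
$$g_t^2\ge G:=\Lambda n^2/(16KN).$$
The two hypotheses of the lemma give
$$\alpha:=\frac{3Kn}G=\tilde O\Big(\frac\ell\Lambda\Big)\le L^{-1/7},\qquad\beta:=\frac{2K}{\rho G}=\tilde O\Big(\frac{\ell^2}{n_1\Lambda}\Big),\qquad\beta T=\tilde O\Big(\frac1{\log L}\Big)=o(1).$$

*The signal survives.* For $t<T$, put $e_t=f_t/\|f_t\|$ and $\tilde x_t=x_t/(g_1\cdots g_t)$. Rescale $\xi_t$ to $\tilde\xi_t$ in the same way, and let $Y_t=\langle e_t,\tilde x_t\rangle$. Then (6) reads
$$\tilde x_t=Y_{t-1}e_t+\tilde\xi_t,$$
so $(Y_t)$ is a martingale with $\mathbb EY_0^2=1$.

Let $\kappa_t=(K/G)\,\mathbb E\|\tilde x_{t-1}\|_*^2$. By (7), $\mathbb E[\tilde\xi_t\tilde\xi_t^\top]\preceq\kappa_t\mathrm{Id}$. Therefore $\mathbb E(Y_t-Y_{t-1})^2\le\kappa_t$ and $\mathbb E\|\tilde\xi_t\|_*^2\le3n\kappa_t$. We also have $\|e_t\|_*^2\le2/\rho$ and $\mathbb E\|x_0\|_*^2\le3n$. Hence
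$$\kappa_1\le\alpha,\qquad\kappa_{t+1}\le\beta\,\mathbb EY_{t-1}^2+\alpha\kappa_t,\qquad\mathbb EY_t^2\le1+\sum_{s\le t}\kappa_s.$$
By induction, $\kappa_t\le\alpha^t+4\beta$ and $\mathbb EY_t^2\le2$. It follows that $\mathbb E(Y_{T-1}-Y_0)^2\le2\alpha+4\beta T=o(1)$.

The entries of $e_0$ are at most $\sqrt{8/(\rho n)}=o(1)$ in absolute value, so $Y_0=\langle e_0,g\rangle$ is asymptotically standard normal. Thus $|Y_{T-1}|\ge\eta$ w.h.p.

*The noise decays.* The second part of (7) gives $\mathbb E\|\tilde x_t\|^2\le2+\alpha\,\mathbb E\|\tilde x_{t-1}\|^2$. By the choice of $T$, this yields $\mathbb E\|\tilde x_{T-1}\|^2\le4+\alpha^{T-1}n\le5$. So w.h.p. $\|\tilde x_{T-1}\|^2\le1/\eta$, and
$$\langle e_{T-1},x_{T-1}\rangle^2\ge\eta^3\|x_{T-1}\|^2>0.$$

The first term of (6) at time $T$ therefore has squared norm at least
$$\frac{\eta^3\Lambda n}{12K}\|x_{T-1}\|^2\ge L^{1/7}N\|x_{T-1}\|^2.$$
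Together with (8), this shows that the algorithm reaches step 6. Lemma 8 concludes. ■

### B.3. Proofs of Section 3.3

**Proof of Lemma 11** We have $\mathbb E[\nu^2-\sigma^2]\le3\eta\nu^2$, so w.h.p. $\sigma=(1-o(1))\nu\ge\sqrt L$.

*The weights.* Let $c_u=c(a_u,b_u)$, so that $p_uc_u=a_u-b_u$ and $p_uc_u^2=\gamma_u^2$. For $p=\max(a,b)>0$,
$$|c(x,y)-c(a,b)|=\frac{\big|(x-a)-(y-b)+c(x,y)(p-\max(x,y))\big|}p\le\frac{2(|x-a|+|y-b|)}p.$$
By Corollary 10, both $S\cap Z$ and $S\setminus Z$ have $\Omega(\eta NL^{-1/4})$ vertices. Bounding the bias by (1), we get
$$\mathbb E[p_u(\hat c_u-c_u)^2]\le\delta\gamma_u^2+\tilde O(L^{1/4}/N).$$
So w.h.p. $\sum_{u\in U}p_u(\hat c_u-c_u)^2\le\delta\sigma^2$. Fix such an $\mathcal F$. Cauchy–Schwarz gives
$$\sum_{u\in U}p_u\hat c_u^2\le(1+\delta)\sigma^2,\qquad\sum_{u\in U}p_u|\hat c_u||\hat c_u-c_u|\le\delta\sigma^2,\qquad|m_1-m_2-\sigma^2|\le\delta\sigma^2.\tag{9}$$

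*The tails.* Since $b_u=p_u(1-(c_u)_+)$, we have $b_ue^{(c_u)_+}\le p_u$. As $|\hat c_u-c_u|\le2$, it follows that
$$b_ue^{(\hat c_u)_+}\le p_u(1+4|\hat c_u-c_u|).$$
Let $v\in C_2$ and $0\le\lambda\le1$. By (2), (9) and $|\hat c_u|\le1$,
$$\log\mathbb Ee^{\lambda(\mathrm{In}(v)-\mathbb E\,\mathrm{In}(v))}\le(1+\delta)\lambda^2\sigma^2/2.$$
The mean of $\mathrm{In}(v)$ differs from $m_2$ only by the term $u=v$, hence by at most 1. Taking $\lambda=x/\sigma$ gives the tail bound. For $v\in C_1$, use $a_ue^{(-c_u)_+}\le p_u$ in the same way.

*The medians.* We have $\mathrm{Var}\,\mathrm{In}(v)\le2\sigma^2$. By Chebyshev's and Markov's inequalities, w.h.p. all but an $o(1)$ fraction of $U\cap C_k$ has $|\mathrm{In}(v)-m_k|\le L^{1/4}\sigma$. Corollary 10 then gives the bound on $\hat m_k$, and (9) gives the bound on $\hat\nu$. ■

In the next two proofs we condition on $\mathcal F$. For a given cell, let $M_k$ be its number of vertices from $C_k$, and let $F_k=\mathbb EM_k$. When $M_k\ge1$, put $x_k=\sqrt{2\log M_k}$. There are $O(\sqrt L)$ cells.

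**Proof of Lemma 12** By Lemma 5, (1) and a union bound, w.h.p. no vertex of $C_1$ has out-score at most $-2\sqrt L$, and no vertex of $C_2$ has out-score at least $2\sqrt L$. So we only need to consider cells that correspond to a bounded interval, with endpoints $y$ and $y+1$. By Markov's inequality, w.h.p. $M_k\le LF_k$ in all cells.

By (1) and Corollary 10, the out-score of $v\in C_1$ is centered, in the sense of Lemma 5, at a value at least $(1-\kappa)\mu_v$, where $\kappa=o(1)$ uniformly. Put $t_i=((1-\kappa)\mu_{1,i}-y-1)_+$. Using $(1+s)e^{-s}\le Le^{-(1-1/L)s}$ and $\sum_{i\le N}1/i\le2L$, we get
$$F_1\le L\sum_ie^{-(1-1/L)t_i^2/2}\le2L^2\max_i\ i\,e^{-(1-1/L)t_i^2/2}.$$
Let $i$ attain the maximum. Since $1\le M_1\le LF_1$, we have $t_i=O(\sqrt L)$, hence $\mu_{1,i}=O(\sqrt L)$, and
$$x_1^2+t_i^2\le2\log i+O(\log L).$$
Symmetrically, there is an index $j$ with $\mu_{2,j}=O(\sqrt L)$ such that $t_j'=((1-\kappa)\mu_{2,j}+y)_+$ satisfies $x_2^2+t_j'^2\le2\log j+O(\log L)$.

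Let $s=\mu_{1,i}+\mu_{2,j}$, so that $t_i+t_j'\ge s-o(\sqrt L)$. The triangle inequality in $\mathbb R^2$ and the bound $\Gamma\ge\varepsilon\sqrt L$ give
$$\sqrt{(x_1+x_2)^2+s^2}\le\sqrt{2\log i}+\sqrt{2\log j}+o(\sqrt L)\le\sqrt{\nu^2+s^2}-\varepsilon\sqrt L/2.$$
The function $x\mapsto\sqrt{x^2+s^2}$ is increasing and 1-Lipschitz on $[0,\infty)$, so the lemma follows. ■

**Proof of Lemma 13** The out-scores are independent of each other. By (3), w.h.p. $M_k+L$ and $F_k+L$ are within a constant factor in every cell. For each $v$, the scores $\mathrm{In}(v)$ and $\mathrm{Out}(v,U)$ are also independent. So for $0\le x\le\sigma$,
$$\mathbb E\,\#\{v\in C_k\text{ in the cell}:\mathrm{dev}(v)\ge x\}\le F_ke^{-(1-\delta)x^2/2}.\tag{10}$$
By Lemma 11, w.h.p. the following holds for all $x\ge0$ and $v\in U\cap C_k$:
$$\mathrm{dev}(v)<x\quad\Longrightarrow\quad\Delta_k(v)<(1+\delta)x+2L^{1/4}.\tag{11}$$
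We deduce two facts, valid w.h.p. in all nonempty cells.

**Fact 1** *The label $k$ chosen in step 4 satisfies $M_k\ge M/4$.*

Apply (10) with $x=\sigma/3$, and Markov's inequality. The number of vertices of the cell with $\mathrm{dev}(v)\ge\sigma/3$ is at most $L(F_1+F_2)N^{-1/20}=O(L(M+L)N^{-1/20})$, which is less than $M/4$. By (11), every other vertex has $\Delta_l(v)<\hat\nu/2$ for its true label $l$. Since $\Delta_1+\Delta_2=\hat\nu$, the fact follows.

**Fact 2** *For $l\in\{1,2\}$, if $M_l\ge1$ and $x_l+\eta\sqrt L<\hat\nu$, then every vertex of $C_l$ in the cell has $\Delta_l(v)<x_l+\eta\sqrt L$.*

The number $\bar x=\sqrt{2\log(F_l+L)}+\eta\sqrt L/2$ is determined by $\mathcal F$. If $\bar x\le\sigma$, the bound (10) at $\bar x$ is $e^{-\Omega(\eta^2L)}$. So w.h.p., in all such cells, no vertex of $C_l$ has $\mathrm{dev}(v)\ge\bar x$. Now $M_l\ge1$ gives $\bar x=x_l+\eta\sqrt L/2+O(\sqrt{\log L})$. The hypothesis and $\hat\nu\le(1+\delta)\sigma$ then imply $\bar x\le\sigma$, and (11) proves the fact.

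Fix a cell, with chosen label $k$ and other label $l$. By Fact 1,
$$x_k+\eta\sqrt L\le\tau\le x_k+\eta\sqrt L+2.$$
If $M_l=0$, then either $\tau\ge\hat\nu$ or Fact 2 applies. In both cases the whole cell gets label $k$.

If $M_l\ge1$, then $x_k+x_l\le\hat\nu-\varepsilon\sqrt L/3$. This follows from Lemma 12 when $\nu\le5\sqrt L$, and from $x_k+x_l\le3\sqrt L$ otherwise. Hence $\tau<\hat\nu$, and Fact 2 applies to both communities. The vertices of $C_k$ have $\Delta_k<\tau$. Those of $C_l$ have $\Delta_k=\hat\nu-\Delta_l>\hat\nu-x_l-\eta\sqrt L\ge\tau$. All labels are correct. ■

**Proof of Lemma 14** Define
$$t=\sqrt{2\log n_1}+\varepsilon\sqrt L/2,\qquad\gamma_0=\frac{t+(\sqrt2+\varepsilon/2)\sqrt L}{\sqrt N}.$$
As $\rho=o(1)$, regime (U) gives $\gamma\ge\gamma_0$. In particular, $p_u\ge L/N$ for all $u$.

*Most weights are accurate.* Call $u\in U$ *good* if it lies in $C_2$, is not discarded, and has $|w_u^2p_u-1|\le\delta$. W.h.p. $\rho_R\le2L^{-1/4}$. For $u\in C_2$, the mean of $d(u,R)$ is then within $2L^{-1/4}p_u$ of $p_u$. By Chebyshev's inequality, $d(u,R)$ deviates from its mean by more than $L^{-1/4}p_u$ with probability $\tilde O(L^{-1/2})$.

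By Lemma 5 and (1), a vertex of $C_2$ is discarded with probability at most $\delta$. (Nothing is discarded if $S\cap Z=\emptyset$.) So w.h.p. at most $\delta N$ vertices of $U$ are not good. Lemma 6 gives $w_u^2b_u\le K$, and therefore
$$\sum_{u\text{ not good}}\hat w_u^2b_u\le\delta N,\qquad\sum_{u\in U}\hat w_u^2b_u\le(1+\delta)N.\tag{12}$$

*The small community cannot hide.* We claim that w.h.p.
$$\Psi:=\sum_{u\in U\cap C_1}\hat w_u(p_u-q_u)=o(\sqrt{NL}).\tag{13}$$
If $\Lambda<L/\sqrt{\log L}$, Cauchy–Schwarz and Lemma 6 give $\Psi\le\sqrt{n_1K\Lambda/\rho}=\sqrt{KN\Lambda}$, which suffices.

Otherwise $n_1\ge\Lambda/3$ by Lemma 7, so Lemma 9 applies. By Corollary 10, the factor $h=\sqrt{kk'/(k+k')}$ in $\mathrm{Out}(u,S)$ satisfies $h^2\ge\eta n_1/2$. Let $\pi_u$ be the probability that $u\in U\cap C_1$ is not discarded, given the sets, $Z$ and the weights $w$. If $h\gamma_u\ge4L^{1/4}$, then (1) and Lemma 5, with deviation $h\gamma_u/4$, give $\pi_u=O((h\gamma_u)^{-2})$. So in all cases
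$$\gamma_u^2\pi_u=O(\sqrt L/h^2),\qquad\gamma_u\pi_u=O(L^{1/4}/h).$$
If $q_u\ge p_u/2$, then $w_u(p_u-q_u)\le\sqrt K\gamma_u$. If not, then $p_u-q_u\le2\gamma_u^2$, and $w_u(p_u-q_u)\le2\sqrt{N/L}\,\gamma_u^2$. Summing over $C_1$, the conditional mean of $\Psi$ is $\tilde O(L^{1/4}\sqrt{n_1}+\sqrt N)$. Markov's inequality proves (13).

Now condition on everything except the arcs inside $U$, assume (12) and (13), and let $m=\sum_{u\in U}\hat w_ub_u$.

*Vertices of $C_2$.* For $v\in C_2$, the mean of $\mathrm{In}(v)$ is within $\sqrt{N/L}$ of $m$, and its variance is at most $2N$. These vertices form almost all of $U$, so w.h.p. $|\hat m-m|\le L^{1/4}\sqrt N$. By (2) and (12), $\mathrm{In}(v)$ falls $(\sqrt2+\eta/2)\sqrt{NL}$ below its mean with probability at most $N^{-1-\eta/2}$. Hence w.h.p. all of $U\cap C_2$ gets label 2.

*Vertices of $C_1$.* Let $\lambda=t/\sqrt N$ and $y_u=\lambda\hat w_u$. Then $0\le y_u\le2$ and $\lambda\le\gamma_0/2$.

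If $u$ is good, then $b_u=p_u$ and $a_u\le q':=p_u(1-\gamma_0/\sqrt{p_u})$. Moreover $y_u\le\gamma_0/\sqrt{p_u}$, so $q'e^{y_u}\le p_u$. Thus
$$a_u(e^{y_u}-1)\le q'y_u+p_uy_u^2/2\le b_uy_u-(1-\delta)\lambda\gamma_0+b_uy_u^2/2.$$
For any other $u$,
$$a_u(e^{y_u}-1)\le b_uy_u+2b_uy_u^2+4(a_u-b_u)_+y_u.$$
There are $(1-o(1))N$ good vertices, and $\lambda N\gamma_0=O(L)$. Summing and using (2), (12) and (13), we obtain for $v\in C_1$
$$\log\mathbb Ee^{\lambda\,\mathrm{In}(v)}\le\lambda m-\lambda N\gamma_0+t^2/2+o(L).$$
Since $\lambda N\gamma_0=t^2+t(\sqrt2+\varepsilon/2)\sqrt L$, Markov's inequality gives
$$\mathbb P\big[\mathrm{In}(v)\ge m-(\sqrt2+2\eta)\sqrt{NL}\big]\le e^{-t^2/2+o(L)}\le N^{-\varepsilon^2/8+o(1)}/n_1.$$
Hence w.h.p. all of $U\cap C_1$ gets label 1. ■

## Appendix C. Proof of the Lower Bound

**Proof of Theorem 3** We build an instance in which all expected out-degrees are almost equal. We then show that the labelings obtained by exchanging two vertices are together much more likely than the true one.

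*The instance.* Let $r=\max(1/L,\max_u\gamma_u)=o(1)$ and $y_u=z_u-\rho$. Note that $\sum_uy_u^2=n_1n_2/N$. Let $s_u$ have the sign of $y_u$ and solve $|s_u|=\gamma_u\sqrt{r+s_uy_u}$. Uniformly in $u$,
$$|s_u|=(1+o(1))\gamma_u\sqrt r=o(r).$$
Give the arc $(u,v)$ probability $P_{uv}=r+s_uy_v$. This is a `DHSBM` with $p_u=r+s_uy_u$ and $p_u-q_u=|s_u|$, so it has the prescribed values $\gamma_u$.

*Candidates for an exchange.* Let $i,j$ attain the minimum in $\Gamma$, and put $\alpha=\sqrt{2\log i}$ and $\beta=\sqrt{2\log j}$. Then
$$\sqrt{\nu^2+(\mu_{1,i}+\mu_{2,j})^2}\le\alpha+\beta-\varepsilon\sqrt L\le3\sqrt L.\tag{14}$$
Cut $[0,3\sqrt L]$ into $\lceil L\rceil$ equal intervals. One of them contains at least $i/\lceil L\rceil$ of the values $\mu_{1,1},\dots,\mu_{1,i}$. Among the corresponding vertices, let $I$ consist of the $\lceil i/L^3\rceil$ with smallest $\gamma_u$. Define $J\subseteq C_2$ from $j$ in the same way, and let $B=I\cup J$.

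Fix $u_0\in I$ and $v_0\in J$, and set
$$s=s_{u_0}-s_{v_0},\qquad D^2=\nu^2+(\mu_{u_0}+\mu_{v_0})^2.$$
By (14), $D\le\alpha+\beta-\varepsilon\sqrt L$. By construction, $\sum_{w\in B}\gamma_w^2\le\nu^2/L+2$ and $\sum_{w\in B}y_w^2\le2n_1/L+2$. The ratio $s^2/r$ is both $o(1)$ and $O(L/n_1)$. Therefore
$$\sum_{w\in B}(s_w^2+s^2y_w^2)/r=O(1).\tag{15}$$
For $u\in B$, define
$$X_u=\frac1r\sum_{w\notin B}\big[s_w(A_{wu}-P_{wu})+s\,y_w(A_{uw}-P_{uw})\big].$$
These variables use disjoint sets of arcs, so they are independent. Each is a sum of independent centered terms of size $o(1)$, and has variance $D^2+o(L)$ by (15).

*The likelihood ratio.* Let $\mathcal L(u,v)$ be the log-likelihood ratio of the model with $u$ and $v$ exchanged against the true model. We claim that w.h.p., uniformly over $u\in I$ and $v\in J$,
$$\mathcal L(u,v)=X_v-X_u-D^2+o(L).\tag{16}$$
Consider an arc whose probability changes from $P=(1+o(1))r$ to $P+h$, with $h=o(r)$. By Taylor's formula, it contributes
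$$(1+o(1))\frac hr(A-P)-(1+o(1))\frac{h^2}{2r},$$
where the $o(1)$ terms are deterministic and uniform.

For $w\ne u,v$, the arcs $(w,v)$ and $(w,u)$ have $h=s_w$ and $h=-s_w$. The arcs $(v,w)$ and $(u,w)$ have $h=(s_u-s_v)y_w$ and its opposite. The two arcs between $u$ and $v$ contribute $o(1)$. The choice of the intervals gives $(s_u-s_v-s)^2\sum_wy_w^2/r=o(L)$.

So the deterministic terms sum to $-D^2+o(L)$. Using also (15), the random terms differ from $X_v-X_u$ by a sum of independent centered terms of size $o(1)$ and total variance $o(L)$. Bernstein's inequality and a union bound over at most $N^2$ pairs prove (16).

*Exchanges are likely.* We now show that w.h.p.
$$\sum_{u\in C_1,\,v\in C_2}e^{\mathcal L(u,v)}\ge L.\tag{17}$$

Suppose first that $D\le\varepsilon\sqrt L/10$. By Chebyshev's and Markov's inequalities, w.h.p. at least half of the pairs in $I\times J$ have $X_v-X_u\ge-L^{3/4}$. By (14), $\log(ij)\ge(\alpha+\beta)^2/4\ge\varepsilon^2L/4$. The sum in (17) is then at least $\exp(\varepsilon^2L/4-\varepsilon^2L/100-o(L))$.

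Suppose next that $D>\varepsilon\sqrt L/10$. We claim that w.h.p. some $v\in J$ has $X_v\ge D(\beta-\varepsilon\sqrt L/4)$. If $\beta\le\varepsilon\sqrt L/8$, Chebyshev's inequality gives this for $v_0$. Otherwise, apply Theorem 15 with $x=\beta-\varepsilon\sqrt L/16$. Each $v\in J$ qualifies independently with probability at least $N^{\Omega(1)}/j$, and $|J|\ge j/L^3$, which proves the claim.

Likewise, w.h.p. some $u\in I$ has $-X_u\ge D(\alpha-\varepsilon\sqrt L/4)$. For this pair, (16) gives
$$\mathcal L(u,v)\ge D(\alpha+\beta-\varepsilon\sqrt L/2-D)-o(L)\ge\varepsilon^2L/20-o(L).$$
This proves (17) in both cases.

*Conclusion.* Let $Q_\pi$ be the law of the graph after renaming the vertices by $\pi$. Call $(\pi,G)$ *ambiguous* if
$$\sum_{u\in C_1,\,v\in C_2}Q_{\pi\circ(u\,v)}(G)\ge L\,Q_\pi(G).$$
By (17), the random pair $(\pi,G)$ is ambiguous w.h.p.

It suffices to consider a deterministic algorithm. Fix $G$. If the output on $G$ is correct for $\pi$, then $\pi(C_1)$ is one of the two output sets. That set and $\pi'=\pi\circ(u\,v)$ together determine $u$, $v$ and $\pi$. So each $\pi'$ arises at most twice, and
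$$\sum_{\pi\text{ correct and ambiguous}}Q_\pi(G)\le\frac2L\sum_{\pi'}Q_{\pi'}(G).$$
Summing over $G$ and dividing by $N!$ bounds the success probability by $2/L+o(1)$.

Finally, if $\gamma_u=(1-\varepsilon)\gamma^*$ for all $u$, then $\max_u\gamma_u=o(1)$ and $\Gamma=-\varepsilon(\sqrt{2\log n_1}+\sqrt{2\log n_2})\le-\varepsilon\sqrt L$. ■
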